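# Local uniqueness of penalty trajectories: an exact second-order criterion

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stationary points of the quadratic penalty subproblem are known to be locally unique under the linear independence constraint qualification and strong second-order sufficiency. Izmailov and Solodov asked whether uniqueness survives under the strict Mangasarian–Fromovitz constraint qualification and ordinary second-order sufficiency. We show that it does not, and we identify the condition that governs it.

Without any constraint qualification, strong second-order sufficiency for the multiplier of least norm gives a locally unique stationary point among those where the penalty function does not exceed the optimal value. Under an error bound, it is unique among all nearby stationary points. The resulting trajectory is Lipschitz-continuous, and for analytic data it is analytic up to its endpoint.

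Conversely, consider a strict local solution with nonzero objective gradient, Lipschitz-continuous second derivatives, and the Mangasarian–Fromovitz constraint qualification. Then uniqueness holds for all positive smooth weightings of the constraints if and only if strong second-order sufficiency holds on an explicit subset of the multipliers.

Finally, under ordinary second-order sufficiency for a nonzero multiplier of least norm, and for a generic weight, the stationary points of the class above form finitely many Lipschitz trajectories. There is one for each stationary point of an explicit quadratic program, and their number can be exponential in the number of constraints.

**Keywords** Quadratic penalty · Power penalty · Penalty trajectory · Local uniqueness · Strong second-order sufficient condition · Degenerate constraints

**Mathematics Subject Classification** 90C30 · 90C31 · 65K05

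## 1 Introduction

The idea of trading constraints for a penalty term goes back to Courant [5]. Since the work of Fiacco and McCormick [7], its local theory has been built around the *trajectory*, the curve traced by the solutions of the penalty subproblems. Warm starts and extrapolation rely on there being a single such curve.

Consider the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad h(x)=0,\ \ g(x)\le 0, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^l$ and $g:\mathbb R^n\to\mathbb R^m$ are twice continuously differentiable. With the residual $\Psi(x)=(h(x),\max\{0,g(x)\})$, define the penalty functions

$$\varphi_c(x)=f(x)+c\sum_{i=1}^{l+m}\omega_i(x)|\Psi_i(x)|^q. \tag{1.2}$$

Here $c>0$, $q>1$, and the *weights* $\omega_i$ are positive twice continuously differentiable functions. The usual quadratic penalty has $q=2$ and unit weights. Other weights arise whenever the constraints are multiplied by positive functions, for instance to clear denominators.

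The classical theory of the quadratic penalty [2, 7] assumes the linear independence constraint qualification (LICQ), strict complementarity, and the second-order sufficient condition (SOSC) at a solution $\bar x$ with multiplier $\bar\lambda$. It provides a locally unique smooth trajectory $x_c$ with

$$x_c-\bar x=O(1/c),\qquad 2c\Psi(x_c)-\bar\lambda=O(1/c). \tag{1.3}$$

Izmailov and Solodov [9] obtained (1.3) under the strict Mangasarian–Fromovitz constraint qualification (SMFCQ) and SOSC. For uniqueness and Lipschitz continuity of the trajectory, they needed LICQ and the strong second-order sufficient condition (SSOSC) [9, Theorem 4.1]. Their proof rests on Robinson's strong regularity [14]. At a local solution, strong regularity is equivalent to LICQ and SSOSC [4], so that argument cannot be taken further. They left open whether uniqueness holds under SMFCQ and SOSC [9, Section 6].

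The answer is negative, even under LICQ: the solution sets of the subproblems can be essentially arbitrary (Example 6.1). Our purpose is to determine what does control uniqueness. There are three results.

First, LICQ is not needed. Call a point $x$ *low* if $\varphi_c(x)\le f(\bar x)$. Every minimizer of $\varphi_c$ over a set containing $\bar x$ is low. For the usual quadratic penalty, SSOSC for the multiplier of least norm implies that there is exactly one low stationary point near $\bar x$, and that it is Lipschitz-continuous in $1/c$ (Theorem 3.1). Under an error bound for the constraints, there are no other stationary points nearby. For smoother data the trajectory has a Taylor expansion, so extrapolation works without strict complementarity or constraint qualifications. The uniqueness statement extends to all $q>1$, with a stronger second-order condition when $q>2$.

Second, there is a converse. The weights determine which multiplier the method selects, and we call the multipliers that can be selected *attainable*. They are described by a sign condition. Suppose that $\bar x$ is a stationary point and a strict local solution with $f'(\bar x)\ne0$, that the second derivatives are Lipschitz-continuous, and that the linearized active inequalities can be satisfied strictly along the linearized equalities. Let $q=2$, or let there be no equality constraints. Then the low stationary point is locally unique for all weights *if and only if* SSOSC holds for every attainable multiplier (Theorem 4.1). In this setting with $q=2$, uniqueness for all weights therefore forces the rate (1.3). The criterion is strictly weaker than SSOSC for all multipliers, the condition appearing in Kojima's theory of strong stability [11].

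Third, we describe what happens when $q=2$ and only SOSC holds for a nonzero multiplier of least norm. For a generic weight, the low stationary points near $\bar x$ are in bijection with the stationary points of a quadratic program, and exactly one of them minimizes $\varphi_c$ near $\bar x$ (Theorem 5.1 and Corollary 5.1).

Some of the ideas used below have precedents.

- That penalty methods select a distinguished multiplier is well known in convex programming; see, e.g., [1].
- Second-order conditions replace constraint qualifications in the analysis of augmented Lagrangians in [6, 15], and our two-point inequality (3.8) is in the spirit of the hidden convexity in [15]. In those works the dual variable is assumed close to a suitable multiplier. The penalty method has no dual variable to initialize, so this closeness has to be proved.
- For the link between error bounds and bounded multiplier estimates, see [10].
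- Auxiliary quadratic programs and continuous selections are standard tools of sensitivity theory [3, 12].

Section 2 collects definitions. Sections 3–5 contain the three results, Section 6 gives examples, and Section 7 discusses what remains open.

As for notation, $\|\cdot\|$ is the Euclidean norm and $B(\bar x,\delta)$ is a closed ball. For a symmetric matrix $H$ we write $H[\xi]=\langle H\xi,\xi\rangle$. The submatrix of $J$ with rows indexed by $I$ is $J_I$. For $r>0$, the vector $[z]^r$ has components $|z_i|^r\operatorname{sign}z_i$. The letter $K$ denotes positive constants that may change from line to line.

## 2 Preliminaries

Throughout, $\bar x$ is a stationary point of (1.1). Constraints inactive at $\bar x$ play no role near it, and we delete them. Put

$$G=(h,g),\qquad J=G'(\bar x),\qquad E=\{1,\dots,l\},\qquad \Lambda=\mathbb R^l\times\mathbb R^m_+,$$

and let $\pi$ be the projection onto $\Lambda$. Then $G(\bar x)=0$ and $\Psi=\pi\circ G$. The Lagrangian is $L(x,\lambda)=f(x)+\langle\lambda,G(x)\rangle$, and $H(\lambda)=\nabla^2_{xx}L(\bar x,\lambda)$. The multiplier set is

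$$\mathcal M=\{\lambda\in\Lambda\mid f'(\bar x)+J^\top\lambda=0\}\ne\emptyset .$$

For $\lambda\in\mathcal M$, SOSC means that $H(\lambda)[\xi]>0$ for all nonzero $\xi$ in the critical cone

$$C=\{\xi\mid \pi(J\xi)=0,\ \langle\lambda,J\xi\rangle=0\}.$$

SSOSC means that $H(\lambda)$ is positive definite on $\ker J_{N(\lambda)}\supset C$, where $N(\lambda)=E\cup\operatorname{supp}\lambda$.

The Mangasarian–Fromovitz constraint qualification (MFCQ) requires that $\operatorname{rank}h'(\bar x)=l$ and

$$\exists\,\bar\xi:\quad h'(\bar x)\bar\xi=0,\quad g'(\bar x)\bar\xi<0. \tag{2.1}$$

Condition (2.1) alone holds trivially when there are no active inequalities. SMFCQ means that $\mathcal M$ is a singleton, and it implies MFCQ.

The *error bound* means that the distance from $x$ to the feasible set is $O(\|\Psi(x)\|)$ as $x\to\bar x$. It follows from MFCQ [13], and it holds for affine constraints [8].

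We use two facts about polyhedra. By Hoffman's lemma [8], the distance to the solution set of a consistent linear system is at most a constant times the residual. By [16], the projection of $e$ onto $\{\lambda\in\Lambda\mid J^\top\lambda=v\}$ is Lipschitz-continuous in $(e,v)\in\mathbb R^{l+m}\times J^\top\Lambda$.

Suppose for the moment that the weights equal one. Set

$$p=\frac q{q-1},\qquad \varepsilon=(qc)^{-1/(q-1)},$$

so that $\varepsilon=1/(2c)$ when $q=2$. With a point $x$ and a value of $c$ we always associate

$$d=x-\bar x,\quad y=\Psi(x),\quad s=y-G(x),\quad b=y/\varepsilon,\quad \lambda=[b]^{q-1}. \tag{2.2}$$

Then $s_E=0$, $s\ge0$, $\lambda\in\Lambda$, $\langle\lambda,s\rangle=0$, and $\varphi_c'(x)=\nabla_xL(x,\lambda)$.

The *least-norm multiplier* $\bar\lambda$ is the minimizer of $\|\cdot\|_p$ over $\mathcal M$. By the optimality conditions for this linearly constrained convex problem, it is characterized within $\mathcal M$ by

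$$P=\{\xi\mid \pi(J\xi)=\bar b\}\ne\emptyset,\qquad\text{where }\bar b=[\bar\lambda]^{p-1}. \tag{2.3}$$

We write $H=H(\bar\lambda)$ and $N=N(\bar\lambda)$.

A multiplier $\lambda\in\mathcal M$ is called *attainable* if

$$\exists\,\xi:\quad\operatorname{sign}\pi(J\xi)=\operatorname{sign}\lambda\quad\text{componentwise}. \tag{2.4}$$

The next lemma reduces general weights to unit weights and explains this term.

**Lemma 2.1** *Let $a_i=\omega_i^{1/q}$. Then (1.2) is the penalty function with unit weights for the problem with constraint functions $a_iG_i$. The multipliers of that problem are $(\lambda_i/a_i(\bar x))_i$, $\lambda\in\mathcal M$. The corresponding Hessian of the Lagrangian agrees with $H(\lambda)$ as a form on $\ker J_{\operatorname{supp}\lambda}$. In particular, SOSC, SSOSC, (2.1) and the error bound are unaffected.*

*A multiplier $\lambda\in\mathcal M$ corresponds to the least-norm multiplier of such a rescaled problem if and only if it is attainable.*

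*Proof* Since $G(\bar x)=0$, the $i$th row of $J$ is multiplied by $a_i(\bar x)$. The quadratic form of the Hessian changes by

$$2\sum_i\frac{\lambda_i}{a_i(\bar x)}\langle a_i'(\bar x),\xi\rangle J_i\xi .$$

This vanishes on $\ker J_{\operatorname{supp}\lambda}$, which contains $\ker J_{N(\lambda)}$ and $C$. Condition (2.3) for the rescaled problem reads

$$a_i(\bar x)^p\,\pi(J\xi)_i=[\lambda_i]^{p-1}\quad\text{for all } i.$$

For a given $\xi$, positive numbers $a_i(\bar x)$ with this property exist exactly when the signs agree. □

In particular, multiplying all constraints by $\exp\langle w,x-\bar x\rangle$ leaves $J$, $\bar\lambda$ and $P$ unchanged, and replaces $H$ by

$$H_w=H+w(J^\top\bar\lambda)^\top+(J^\top\bar\lambda)w^\top. \tag{2.5}$$

Finally, consider the restricted subproblem

$$\text{minimize }\varphi_c(x)\quad\text{subject to}\quad x\in B(\bar x,\delta). \tag{2.6}$$

If $\bar x$ is a strict local solution of (1.1) and $\delta$ is small, its global solutions tend to $\bar x$ as $c\to\infty$; see [9, Section 2].

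## 3 General sufficient condition for uniqueness

In this section the weights equal one, which is no restriction by Lemma 2.1. Let $S_c$ be the set of low stationary points of $\varphi_c$ in $B(\bar x,\delta)$. If the error bound holds, let $S_c$ instead be the set of *all* stationary points in this ball.

We first localize $S_c$. Its points need not be minimizers, so sensitivity results for optimal solutions do not apply to them.

**Lemma 3.1** *Let SOSC hold for the least-norm multiplier $\bar\lambda$, and let $\delta>0$ be small enough. Then for all large $c$, the set $S_c$ contains all global solutions of (2.6). Moreover, uniformly over $x\in S_c$,*

$$x-\bar x=O(\varepsilon),\qquad\lambda\to\bar\lambda\qquad\text{as }c\to\infty .$$

*Proof* **Step 1: growth.** There are $\gamma>0$ and $K$ such that, for $x$ near $\bar x$,

$$\tfrac12H[d]+\langle\bar\lambda,s\rangle\ge2\gamma\|d\|^2-K\|y\|^2. \tag{3.1}$$

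Otherwise there are points $x^k\to\bar x$, $x^k\ne\bar x$, at which the left-hand side is less than $\|d\|^2/k-k\|y\|^2$. Since $\langle\bar\lambda,s\rangle\ge0$, at these points $y=o(\|d\|)$ and $\langle\bar\lambda,s\rangle=O(\|d\|^2)$. Any accumulation point $\xi$ of $d/\|d\|$ then belongs to $C$ and satisfies $H[\xi]\le0$. This contradicts SOSC.

Expanding $L(\cdot,\bar\lambda)$ at $\bar x$ and using (3.1), we get

$$
\begin{aligned}
f(x)-f(\bar x)&=\tfrac12H[d]+\langle\bar\lambda,s\rangle-\langle\bar\lambda,y\rangle+o(\|d\|^2)\\
&\ge\gamma\|d\|^2-K\|y\|^2-\langle\bar\lambda,y\rangle .
\end{aligned}\tag{3.2}
$$

**Step 2: $\lambda$ is bounded on $S_c$.** At a low point near $\bar x$, (3.2) gives

$$\gamma\|d\|^2+c\|y\|_q^q\le K\|y\|.$$

Hence $y=O(\varepsilon)$ and $\|d\|^2=O(\varepsilon)$, and so $\lambda$ is bounded. Global solutions of (2.6) are low. For large $c$ they are therefore interior to the ball, and belong to $S_c$.

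Suppose now that the error bound holds, and let $x$ be any stationary point of $\varphi_c$ near $\bar x$. Take a feasible $\hat x$ with $\|x-\hat x\|\le K\|y\|$. Since $\langle\lambda,G(\hat x)\rangle\le0$,

$$K\|y\|\ge-\langle f'(x),x-\hat x\rangle=\langle\lambda,G'(x)(x-\hat x)\rangle\ge\langle\lambda,y\rangle-K\|\lambda\|\|y\|^2.$$

As $\langle\lambda,y\rangle=\|\lambda\|_p\|y\|_q$ and $y$ is small, $\lambda$ is again bounded.

In both cases the bound remains valid when $\delta$ is reduced. The remainders below are therefore uniform.

**Step 3: an inequality for stationary points.** For $x\in S_c$, the equation $\nabla_xL(x,\lambda)=0$ gives

$$J^\top(\lambda-\bar\lambda)+H(\lambda)d=o(\|d\|). \tag{3.3}$$

Multiply this by $d$, and use the result to eliminate $H(\lambda)[d]$ from the expansion

$$\langle\lambda-\bar\lambda,G(x)\rangle=\langle\lambda-\bar\lambda,Jd\rangle+\tfrac12H(\lambda)[d]-\tfrac12H[d]+o(\|d\|^2).$$

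Since $y=G(x)+s$ and $\langle\lambda,s\rangle=0$, we obtain

$$\langle\lambda-\bar\lambda,y\rangle=\tfrac12\langle\lambda-\bar\lambda,Jd\rangle-\tfrac12H[d]-\langle\bar\lambda,s\rangle+o(\|d\|^2). \tag{3.4}$$

Let $T=\operatorname{supp}s$, so that $\lambda_T=0$. By (3.3), the point $-f'(\bar x)$ is within $O(\|d\|)$ of the closed cone $\{J^\top\eta\mid\eta\in\Lambda,\ \eta_T=0\}$. There are finitely many such cones, so for small $\delta$ the point belongs to this cone. Hoffman's lemma provides $\hat\lambda\in\mathcal M$ with $\hat\lambda_T=0$ and $\lambda-\hat\lambda=O(\|d\|)$. Consequently,

$$\langle\lambda-\bar\lambda,Jd\rangle=\langle\lambda-\hat\lambda,Jd\rangle=\langle\lambda-\hat\lambda,y\rangle+O(\|d\|^3)\le K\|d\|\|y\|+O(\|d\|^3).$$

Together with (3.1) and (3.4), this shows that for small $\delta$,

$$\langle\lambda-\bar\lambda,y\rangle+\gamma\|d\|^2\le K\|y\|^2. \tag{3.5}$$

**Step 4: conclusion.** Fix $\xi\in P$. The vector $\bar b-J\xi$ is nonnegative and vanishes on $N$. Hence, by (3.3),

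$$\langle\lambda-\bar\lambda,\bar b\rangle\ge\langle\lambda-\bar\lambda,J\xi\rangle\ge-K\|d\|.$$

Substituting $y=\varepsilon b$ into (3.5) now yields

$$\varepsilon\langle\lambda-\bar\lambda,b-\bar b\rangle+\gamma\|d\|^2\le K\varepsilon^2+K\varepsilon\|d\|.$$

The map $\lambda\mapsto b=[\lambda]^{p-1}$ is continuous and strictly monotone, so the first term is nonnegative. It follows that $d=O(\varepsilon)$, and then that $\langle\lambda-\bar\lambda,b-\bar b\rangle\to0$. Since $\lambda$ is bounded, $\lambda\to\bar\lambda$. □

We shall compare two points $x\in S_c$ and $\tilde x\in S_{\tilde c}$, ordered so that $\varepsilon\ge\tilde\varepsilon$. We write $\Delta x=x-\tilde x$, $\Delta G=G(x)-G(\tilde x)$, and similarly for the other quantities. The next lemma supplies the dual estimate that is usually derived from LICQ.

**Lemma 3.2** *Under the assumptions of Lemma 3.1, let $q=2$. Then for all large $c$ and $\tilde c$,*

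$$\|\lambda-\bar\lambda\|\le K\varepsilon,\qquad\|\Delta\lambda\|\le K(\|\Delta x\|+\Delta\varepsilon). \tag{3.6}$$

*Proof* Put

$$R(x)=G(x)-Jd,\qquad e=R(x)/\varepsilon,\qquad v=-f'(x)-R'(x)^\top\lambda .$$

Then $\lambda=\pi(e+Jd/\varepsilon)$ and $J^\top\lambda=v$. These are the optimality conditions for $\lambda$ to be the projection of $e$ onto $\{\eta\in\Lambda\mid J^\top\eta=v\}$. Likewise, $\bar\lambda$ is this projection for $e=0$ and $v=-f'(\bar x)$.

By Lemma 3.1, both $e$ and $v+f'(\bar x)$ are $O(\varepsilon)$. Lipschitz continuity of the projection gives the first estimate.

Next, $R'=O(\varepsilon)$ on the segment $[x,\tilde x]$, and $R(\tilde x)=O(\tilde\varepsilon^2)$. Therefore

$$\|\Delta e\|\le\frac{\|R(x)-R(\tilde x)\|}{\varepsilon}+\frac{\|R(\tilde x)\|\,\Delta\varepsilon}{\varepsilon\tilde\varepsilon}\le K(\|\Delta x\|+\Delta\varepsilon),$$

$$\|\Delta v\|\le K(\|\Delta x\|+\varepsilon\|\Delta\lambda\|).$$

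The second estimate follows after absorbing the term $K\varepsilon\|\Delta\lambda\|$. □

Subtracting the two stationarity equations and using Lemma 3.1 gives, for any $q>1$,

$$H\Delta x+G'(\tilde x)^\top\Delta\lambda=o(\|\Delta x\|)\qquad\text{as }c,\tilde c\to\infty. \tag{3.7}$$

Multiply this by $\Delta x$. Since $\Delta\lambda\to0$ and $G'(\tilde x)\Delta x=\Delta G+O(\|\Delta x\|^2)$, we get

$$H[\Delta x]+\langle\Delta\lambda,\Delta G\rangle\le o(\|\Delta x\|^2). \tag{3.8}$$

**Theorem 3.1** *Let $\bar\lambda$ be the least-norm multiplier. If $1<q\le2$, assume SSOSC for $\bar\lambda$. If $q>2$, assume that $H$ is positive definite on $\ker J_{\operatorname{supp}\bar\lambda}$. Then for $\delta>0$ small enough and all large $c$, the following hold.*

*(a) The function $\varphi_c$ has exactly one low stationary point $x_c$ in $B(\bar x,\delta)$, and it is the unique global solution of (2.6). Under the error bound, it is the only stationary point in this ball.*

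*(b) If $q=2$, then (1.3) holds, and $x_c$ and $\lambda_c=2c\Psi(x_c)$ are Lipschitz-continuous functions of $1/c$.*

*Proof* (a) The assumptions imply SOSC. By Lemma 3.1, it suffices to show that $S_c$ has at most one point. Suppose that it contains two distinct points along a sequence $c\to\infty$. Passing to a subsequence, let $\Delta x/\|\Delta x\|\to z$.

Each $\lambda_i$ is a nondecreasing function of $G_i$, so $\Delta\lambda_i\Delta G_i\ge0$ for all $i$. Let $I=N$ if $q\le2$, and $I=\operatorname{supp}\bar\lambda$ if $q>2$. For $i\in I$, we have $\lambda_i=[G_i/\varepsilon]^{q-1}$ at both points, and $G_i/\varepsilon\to\bar b_i$. The slope of $t\mapsto[t]^{q-1}$ is bounded away from zero near $\bar b_i$, because either $\bar b_i\ne0$ or $q\le2$. Thus, for some $\kappa>0$,

$$\langle\Delta\lambda,\Delta G\rangle\ge\frac\kappa\varepsilon\|\Delta G_I\|^2.$$

Now (3.8) gives $J_Iz=0$ and $H[z]\le0$, contrary to the assumption.

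(b) The estimates (1.3) are contained in Lemmas 3.1 and 3.2. By (3.6), it remains to prove Lipschitz continuity of $x_c$. If this fails, there are pairs of points with $\varepsilon\to0$ and $\Delta\varepsilon=o(\|\Delta x\|)$. By (3.6), $\Delta\lambda=O(\|\Delta x\|)$, and hence

$$\Delta y=\varepsilon\Delta\lambda+\tilde\lambda\,\Delta\varepsilon=o(\|\Delta x\|). \tag{3.9}$$

Let $z$ be an accumulation point of $\Delta x/\|\Delta x\|$. Since $\Delta G_N=\Delta y_N$, we have $J_Nz=0$. Moreover,

$$\langle\Delta\lambda,\Delta G\rangle=\langle\Delta\lambda,\Delta y\rangle+\langle\lambda,\tilde s\rangle+\langle\tilde\lambda,s\rangle\ge\langle\Delta\lambda,\Delta y\rangle=o(\|\Delta x\|^2).$$

So (3.8) gives $H[z]\le0$, contradicting SSOSC. □

Under SMFCQ the least-norm multiplier is the only multiplier, and the error bound holds. Hence all conclusions of [9, Theorem 4.1] remain valid with SMFCQ in place of LICQ. For $q>2$, ordinary SSOSC is not enough, as [9, Example 5.2] shows.

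For smoother data, the trajectory is more regular at its endpoint.

**Proposition 3.1** *Let $q=2$, and let SSOSC hold for the least-norm multiplier. If $f$ and $G$ are of class $C^{r+2}$, $r\ge1$, then $(x_c,\lambda_c)$ equals a polynomial in $1/c$ of degree at most $r$, up to an error $o(c^{-r})$. If $f$ and $G$ are analytic, then for large $c$ it is the sum of a convergent power series in $1/c$.*

*Proof* Let $I_c=E\cup\{i\mid G_i(x_c)>0\}$, which contains $N$ for large $c$. Fix a set $I$ that equals $I_c$ for arbitrarily large $c$, and let $\Pi$ be the orthogonal projector onto $\ker J_I$.

For $\eta$ supported in $I$, we have $\Pi\nabla_xL(\bar x,\eta)=\Pi J^\top(\eta-\bar\lambda)=0$. So whenever $I_c=I$, the pair $\xi=(x_c-\bar x)/\varepsilon$, $\eta=\lambda_c$ solves

$$\int_0^1G_I'(\bar x+t\varepsilon\xi)\xi\,dt-\eta_I=0,$$

$$(\mathrm{Id}-\Pi)\nabla_xL(\bar x+\varepsilon\xi,\eta)+\Pi\int_0^1\nabla^2_{xx}L(\bar x+t\varepsilon\xi,\eta)\xi\,dt=0.$$

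This system is of class $C^r$, or analytic, in $(\varepsilon,\xi,\eta_I)$, including at $\varepsilon=0$.

The pairs in question are bounded. Their accumulation points satisfy $\eta=\bar\lambda$, $J_I\xi=\bar\lambda_I$ and $\Pi H\xi=0$. Since $H$ is positive definite on $\ker J_I$, there is only one such point.

At this point, let $(u,v)$ be in the kernel of the Jacobian with respect to $(\xi,\eta_I)$. Then $J_Iu=v$ and $J_I^\top v=0$, so $v=0$. It follows that $u\in\ker J_I$ and $\Pi Hu=0$, so $u=0$. The implicit function theorem therefore applies.

We conclude that, for small $\varepsilon>0$, the continuous curve $(x_c,\lambda_c)$ is a selection from finitely many $C^r$ (or analytic) curves defined around $\varepsilon=0$. Group these curves by their Taylor polynomials of degree $r$ (or by their germs). Curves in different groups take different values at every small $\varepsilon>0$. Since an interval is connected, the selection stays in one group. □

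For example, choose $\alpha_1,\dots,\alpha_{r+1}$ so that $\sum_j\alpha_j\,u(1/j)=u(0)$ for all polynomials $u$ of degree at most $r$. Then, under the assumptions of Proposition 3.1,

$$\sum_{j=1}^{r+1}\alpha_jx_{jc}-\bar x=o(c^{-r}).$$

## 4 Necessity under further assumptions

We next show that failure of SSOSC produces stationary points that are not minimizers. It is enough to use weights of the form

$$\omega_i(x)=\alpha_i\exp\theta(x),\qquad\alpha_i>0,\quad\theta\text{ a polynomial of degree at most }2. \tag{4.1}$$

**Proposition 4.1** *Let $f$ and $G$ have Lipschitz-continuous second derivatives near $\bar x$, and let (2.1) hold. Let $\bar\lambda\ne0$ be an attainable multiplier violating SSOSC. If $q\ne2$, assume also that $\bar\lambda_i\ne0$ for all $i\in E$.*

*Then there are weights (4.1) such that, for every large $c$, the function $\varphi_c$ has a low stationary point within $O(\varepsilon)$ of $\bar x$ that is not a local minimizer.*

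*Proof* **Step 1: choice of the weights.** Let $N=N(\bar\lambda)$ and $V=\ker J_N$. Take $\xi^0$ satisfying (2.4) for $\bar\lambda$. After adding a small positive multiple of $\bar\xi$ from (2.1), we also have $J_i\xi^0<0$ for $i\notin N$. Multiplying the constraints by positive constants as in Lemma 2.1, we may assume that $J_N\xi^0=\bar b_N$. In particular, $\xi^0\notin V$.

By (2.5),

$$H_w\xi^0\in H\xi^0+\langle\bar\lambda,\bar b\rangle w+V^\perp,$$

and $\langle\bar\lambda,\bar b\rangle>0$. After multiplying the constraints by a suitable $\exp\langle w,d\rangle$, we may thus also assume that $H\xi^0\in V^\perp$.

Consider the orthogonal decomposition $\mathbb R^n=V_1\oplus V_2\oplus V_3$, where

$$V_1=V^\perp,\qquad V_3=\{z\in V\mid Hz\in V^\perp\},\qquad V_2=V\cap V_3^\perp .$$

Let $\Pi_j$ be the corresponding projectors, and write $\zeta_j=\Pi_j\zeta$. Choose a linear map $A:\mathbb R^n\to V_3$ that is the identity on $V_3$ and satisfies $A\xi^0=0$. Give all the rescaled constraints the weight

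$$\omega(x)=\exp(-t\|Ad\|^2/2),$$

with $t>0$ to be chosen. In terms of the original problem, the resulting weights have the form (4.1).

**Step 2: a stationary point.** Fix $\rho>0$ such that $J_i(\xi^0+\zeta)<0$ for $i\notin N$ and $\|\zeta\|\le2\rho$. We look for $x=\bar x+\varepsilon(\xi^0+\zeta)$ with $\zeta$ in the compact convex set

$$Z_\varepsilon=\{\zeta\mid\|\zeta_1\|\le K_1\varepsilon,\ \|\zeta_2\|\le K_2\varepsilon,\ \|\zeta_3\|\le\rho\}.$$

In the rest of the proof, the constants in $O(\cdot)$ do not depend on $K_1$, $K_2$ or $t$. The estimates hold once $\varepsilon$ is below a threshold that may depend on them.

Near such $x$, only the constraints in $N$ contribute to $\varphi_c$, and $\varphi_c$ is twice continuously differentiable. With $b$ and $\lambda$ as in (2.2), we have $\lambda_i=0$ for $i\notin N$, and

$$b_N=\bar b_N+J_N\zeta_1+O(\varepsilon),\qquad \omega(x)\lambda_N=\bar\lambda_N+DJ_N\zeta_1+O(\varepsilon).$$

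Here $D$ is the positive diagonal matrix with entries $(q-1)|\bar b_i|^{q-2}$, which is the identity when $q=2$. Also,

$$c\|\Psi(x)\|_q^q=\varepsilon(\mu+o(1)),\qquad\text{where }\mu=\langle\bar\lambda,\bar b\rangle/q>0.$$

Using Lipschitz continuity of the second derivatives, we obtain

$$
\begin{aligned}
\varphi_c'(x)&=\nabla_xL(x,\omega(x)\lambda)+c\|\Psi(x)\|_q^q\,\omega'(x)\\
&=J^\top(\omega(x)\lambda-\bar\lambda)+\varepsilon H(\xi^0+\zeta)-\varepsilon^2t\mu A^\top A\zeta+O((1+K_1)\varepsilon^2).
\end{aligned}
$$

The first term on the last line belongs to $V_1$, as do $H\xi^0$ and $H\zeta_3$. Moreover, $\Pi_3H\zeta_2=0$ and $\Pi_3A^\top A\zeta=A\zeta$. Hence

$$
\begin{aligned}
\Pi_1\varphi_c'(x)&=J_N^\top DJ_N\zeta_1+O(\varepsilon),\\
\varepsilon^{-1}\Pi_2\varphi_c'(x)&=\Pi_2H\zeta_2+O((1+K_1+t)\varepsilon),\\
\varepsilon^{-2}\Pi_3\varphi_c'(x)&=-t\mu\zeta_3+O(1+K_1).
\end{aligned}
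$$

Write the right-hand sides as $B_j\zeta_j+r_j(\zeta)$. Each $B_j$ is invertible on $V_j$, and each $r_j$ is continuous. Choose first $K_1$, then $t$, and then $K_2$ large enough. The map $\zeta\mapsto-\sum_jB_j^{-1}r_j(\zeta)$ then sends $Z_\varepsilon$ into itself for all small $\varepsilon$. By Brouwer's theorem it has a fixed point, and the corresponding $x$ is stationary.

This point is low, because

$$\varphi_c(x)-f(\bar x)=\varepsilon(\mu-\langle\bar\lambda,\bar b\rangle)+o(\varepsilon)<0.$$

**Step 3: negative curvature.** Let $z\in V$ be a unit vector. Then $G_N'(x)z=O(\varepsilon)$. The terms of $\varphi_c''(x)[z]$ that contain $G_N'(x)z$ are a quadratic term with a factor $1/\varepsilon$ and a cross term with $\omega'(x)$. Both are $O(\varepsilon)$. Therefore

$$\varphi_c''(x)[z]=H[z]-\varepsilon t\mu\|Az\|^2+O((1+K_1)\varepsilon).$$

Since SSOSC fails, there are two cases. Either $H[z]<0$ for some unit $z\in V$, or $H$ is positive semidefinite and singular on $V$. In the second case take a unit $z\in V_3$, so that $H[z]=0$ and $Az=z$. In both cases $\varphi_c''(x)[z]<0$ for small $\varepsilon$, provided $t$ was chosen large enough relative to $K_1$. □

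We can now state the exact criterion.

**Theorem 4.1** *Let the stationary point $\bar x$ be a strict local solution of (1.1) with $f'(\bar x)\ne0$. Let $f$, $h$ and $g$ have Lipschitz-continuous second derivatives near $\bar x$, and let (2.1) hold. Assume that $q=2$, or that $q>1$ and $l=0$. Then the following are equivalent.*

*(a) SSOSC holds for every attainable multiplier.*

*(b) For every choice of weights, there is a neighborhood of $\bar x$ in which $\varphi_c$ has exactly one low stationary point for all large $c$.*

*(c) The property in (b) holds for all weights of the form (4.1).*

*Under the error bound, and in particular under MFCQ, the word "low" can be omitted.*

*Proof* Lemma 2.1 and Theorem 3.1 show that (a) implies (b). Note here that $N(\lambda)=\operatorname{supp}\lambda$ when $l=0$. Clearly (b) implies (c).

Suppose that (a) fails. All multipliers are nonzero because $f'(\bar x)\ne0$, so Proposition 4.1 applies. It gives weights (4.1) and low stationary points tending to $\bar x$ that are not local minimizers. The global solutions of (2.6) also tend to $\bar x$, and they are low local minimizers. Thus every neighborhood of $\bar x$ contains two low stationary points for all large $c$, and (c) fails.

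The same arguments prove the last assertion, in view of Theorem 3.1(a). □

For $q=2$, the qualitative property (c) thus implies (1.3) and Lipschitz continuity of the trajectory.

The theorem also shows how widely uniqueness fails in the setting of [9]. Take any problem with Lipschitz-continuous second derivatives that satisfies SMFCQ and SOSC with a nonzero multiplier, but not SSOSC. Its constraints can be rescaled so that the usual quadratic penalty has at least two stationary points tending to $\bar x$.

The assumption $f'(\bar x)\ne0$ excludes a trivial case. If $f'(\bar x)=0$, $q=2$, and SOSC holds for $\bar\lambda=0$, then (3.2) shows that $\bar x$ is the only low point nearby for large $c$.

## 5 Further results without strong second-order sufficiency

In this section $q=2$, and until Corollary 5.1 the weights equal one. Define the *tangent problem*

$$\text{minimize }\tfrac12H[\xi]\quad\text{subject to}\quad J_N\xi=\bar\lambda_N,\quad J_i\xi\le0,\ \ i\notin N. \tag{5.1}$$

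Its feasible set is $P$. A point $\xi\in P$ is stationary for (5.1), with multiplier $\nu$, if

$$H\xi+J^\top\nu=0,\qquad \nu_i\ge0\ \text{ and }\ \nu_iJ_i\xi=0\quad\text{for }i\notin N.$$

For such a pair, put

$$I=N\cup\operatorname{supp}\nu,\qquad T=\{i\mid J_i\xi=\bar\lambda_i\}\supset I,\qquad V=\ker J_T.$$

We call (5.1) *nondegenerate* if, for every such pair, $\ker J_I=V$ and the form $H$ is nonsingular on $V$. No linear independence is required. In this case $T$ determines $\xi$, so there are finitely many stationary points.

**Theorem 5.1** *Let $q=2$, and let SOSC hold for the least-norm multiplier $\bar\lambda\ne0$. Let (5.1) be nondegenerate, with stationary points $\xi^1,\dots,\xi^r$. Then for $\delta>0$ small enough and all large $c$, the set $S_c$ consists of exactly $r$ points*

$$x_c^j=\bar x+\frac{\xi^j}{2c}+o(1/c),\qquad j=1,\dots,r.$$

*They and their multiplier estimates are Lipschitz-continuous in $1/c$. Each global solution of (2.6) is one of the points $x_c^j$ for which $\xi^j$ solves (5.1) globally.*

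*Proof* **Step 1: accumulation points.** For $x\in S_c$, the pairs $(d/\varepsilon,(\lambda-\bar\lambda)/\varepsilon)$ are bounded by Lemmas 3.1 and 3.2. Let $(\xi,\nu)$ be their limit along a sequence $c\to\infty$. Since

$$\lambda=\pi(Jd/\varepsilon+O(\varepsilon)), \tag{5.2}$$

we have $\xi\in P$, and eventually $\lambda_i=0$ for $i\notin T$. Dividing (3.3) by $\varepsilon$ shows that $\xi$ is stationary for (5.1), with multiplier $\nu$.

**Step 2: at most one trajectory for each $\xi^j$, and Lipschitz continuity.** Suppose that there are pairs of distinct points $x\in S_c$ and $\tilde x\in S_{\tilde c}$ with

$$\varepsilon\to0,\qquad\Delta\varepsilon=o(\|\Delta x\|),\qquad d/\varepsilon\to\xi,\qquad \tilde d/\tilde\varepsilon\to\xi .$$

Since $\Delta x=O(\varepsilon)$, we have $\tilde\varepsilon/\varepsilon\to1$, and hence $\Delta x=o(\varepsilon)$. By (3.6), $\Delta\lambda=O(\|\Delta x\|)=o(\varepsilon)$. Along a subsequence, both points therefore yield the same $\nu$ in Step 1, and $\Delta x/\|\Delta x\|\to z$.

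For $i\in I$, eventually $s_i=\tilde s_i=0$. So $\Delta G_I=\Delta y_I=o(\|\Delta x\|)$, as in (3.9), and $z\in\ker J_I=V$. On the other hand, $\Delta\lambda$ is supported in $T$, so (3.7) gives $Hz\in V^\perp$. This contradicts nondegeneracy.

Taking $c=\tilde c$, we see that for large $c$ at most one point of $S_c$ corresponds to each $\xi^j$. Taking $c\ne\tilde c$, we see that these points are Lipschitz-continuous in $\varepsilon$. By (3.6), so are their multiplier estimates.

**Step 3: the rescaled penalty function.** Define

$$\Phi_\varepsilon(\xi)=\varepsilon^{-2}\Big(\varphi_c(\bar x+\varepsilon\xi)-f(\bar x)+\tfrac\varepsilon2\|\bar\lambda\|^2\Big).$$

By the equality in (3.2), uniformly for bounded $\xi$,

$$\Phi_\varepsilon(\xi)=\tfrac12H[\xi]+\frac{\langle\bar\lambda,s\rangle}{\varepsilon^2}+\frac{\|\lambda-\bar\lambda\|^2}{2\varepsilon}+o(1).$$

In view of (5.2), this has two consequences as $\varepsilon\to0$.

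(i) If $\xi\in P$, then $\Phi_\varepsilon(\xi)\to\frac12H[\xi]$.

(ii) If $\xi_\varepsilon\to\xi$ and $\Phi_\varepsilon(\xi_\varepsilon)$ is bounded above, then $\xi\in P$ and $\liminf\Phi_\varepsilon(\xi_\varepsilon)\ge\frac12H[\xi]$.

Hence, for global solutions of (2.6), every accumulation point of $d/\varepsilon$ solves (5.1) globally. This step does not use nondegeneracy.

**Step 4: existence.** Let $\xi^*$ be stationary for (5.1), with multiplier $\nu$. Fix a closed ball $B$ with $\xi^*$ in its interior. For $\xi\in B$, the vector $\lambda$ is bounded. The computation leading to (3.8), together with $\langle\Delta\lambda,\Delta G\rangle\ge0$, shows that

$$\langle\Phi_\varepsilon'(\xi)-\Phi_\varepsilon'(\tilde\xi),\xi-\tilde\xi\rangle\ge-K\|\xi-\tilde\xi\|^2\quad\text{on }B,$$

with $K$ independent of $\varepsilon$. Take $\beta>\max\{K,\|H\|\}$. The maps

$$\mathcal P_\varepsilon(\zeta)=\operatorname*{argmin}_{\xi\in B}\Big(\Phi_\varepsilon(\xi)+\tfrac\beta2\|\xi-\zeta\|^2\Big)$$

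are single-valued and have a common Lipschitz constant. Let $\mathcal P_0$ be defined in the same way with $\frac12H[\xi]$ on $P\cap B$. By (i) and (ii), $\mathcal P_\varepsilon\to\mathcal P_0$ pointwise, and hence uniformly on bounded sets.

Let $\Pi$ be the orthogonal projector onto $V$, and let $H_V=\Pi H|_V$. We claim that, for small $u$,

$$\mathcal P_0(\xi^*+u)=\xi^*+Wu,\qquad W=\beta(H_V+\beta\,\mathrm{Id})^{-1}\Pi .$$

Indeed, $\xi^*+Wu$ is feasible and has the same active set $T$. The gradient of the objective defining $\mathcal P_0$ at this point belongs to $V^\perp=\operatorname{im}J_I^\top$, and is close to $-J^\top\nu$. Since $\nu_i>0$ for $i\in I\setminus N$, the optimality conditions hold with a multiplier close to $\nu$ and supported in $I$. This proves the claim.

The matrix $\mathrm{Id}-W$ is invertible because $H_V$ is. Apply Brouwer's theorem on a small ball to the map

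$$u\mapsto(\mathrm{Id}-W)^{-1}(\mathcal P_\varepsilon-\mathcal P_0)(\xi^*+u).$$

This gives fixed points $\xi_\varepsilon$ of $\mathcal P_\varepsilon$ with $\xi_\varepsilon\to\xi^*$. They are interior to $B$, and hence stationary for $\Phi_\varepsilon$. Comparison with $\xi^*$ shows that $\Phi_\varepsilon(\xi_\varepsilon)$ is bounded above. Since $\bar\lambda\ne0$, the points $\bar x+\varepsilon\xi_\varepsilon$ are low, and so they belong to $S_c$. □

**Corollary 5.1** *Let $q=2$, let SOSC hold for the least-norm multiplier $\bar\lambda\ne0$, and give all constraints the weight $\exp(2\langle w,x-\bar x\rangle)$.*

*Then Theorem 5.1 applies to the rescaled problem for all $w$ outside a finite union of proper affine subspaces. For almost every $w$, problem (2.6) with small $\delta$ has a unique global solution for all large $c$, and this solution is Lipschitz-continuous in $1/c$.*

*Proof* By (2.5), the objective of the tangent problem equals $\frac12H[\xi]+\|\bar\lambda\|^2\langle w,\xi\rangle$ on $P$. A stationary pair with index sets $I\subset T$ can exist only if

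$$-\|\bar\lambda\|^2w\in H\{\xi\mid J_T\xi=\bar\lambda_T\}+\operatorname{im}J_I^\top .$$

Exclude those $w$ for which this holds with a proper affine subspace on the right. For the remaining $w$, every stationary pair satisfies

$$H(\ker J_T)+\operatorname{im}J_I^\top=\mathbb R^n .$$

Counting dimensions gives $\ker J_I=\ker J_T=V$, and then $H$ is nonsingular on $V$. The forms $H$ and $H_w$ agree on $V$, so the tangent problem is nondegenerate.

By Step 3 of the preceding proof, the tangent problem has a global solution for every $w$. Its optimal value is thus a finite concave function of $w$, and is differentiable almost everywhere. Each global solution $\xi$ gives the supergradient $\|\bar\lambda\|^2\xi$. So the global solution is unique for almost every $w$, and Theorem 5.1 completes the proof. □

## 6 Illustrating examples

All examples use $q=2$, so that $\varepsilon=1/(2c)$, and all have $\bar x=0$. The first two answer the question of [9] with unit weights.

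**Example 6.1** Let $m\ge2$, and let $U$ be the unit simplex in $\mathbb R^m$. Let $Z$ be any relatively closed subset of $(0,1]\times U$ with nonempty sections $Z_\varepsilon$. Every closed set is the zero set of a $C^\infty$ function. Choose such a function $\theta$ on $\mathbb R^{1+m}$ for the set

$$\{0\}\cup\{(-\varepsilon,\varepsilon u)\mid(\varepsilon,u)\in Z\},$$

and consider the problem

$$\text{minimize }x_0+(x_0+x_1+\dots+x_m)^2+\theta(x)^2\quad\text{subject to}\quad x_0=0,\ \ x_1,\dots,x_m\ge0 .$$

LICQ and SOSC hold, with $\bar\lambda=(-1,0,\dots,0)$.

The penalty function is $x_0+cx_0^2$ plus nonnegative terms. For $\varepsilon\le1$, its set of global minimizers is therefore exactly $\{-\varepsilon\}\times\varepsilon Z_\varepsilon$. It can be a scaled copy of any nonempty compact subset of $U$. If $Z_\varepsilon$ alternates between two vertices on the intervals $[1/(k+1),1/k]$, there is no continuous trajectory of global minimizers. Deleting the term $\theta^2$ gives a convex quadratic program whose penalty subproblems have a whole simplex of solutions.

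**Example 6.2** With the same constraints, let

$$f(x)=x_0+x_0\sum_{i=1}^mx_i+\Big(\sum_{i=1}^mx_i\Big)^2-\frac12\sum_{i=1}^mx_i^2 .$$

Again LICQ and SOSC hold. In the tangent problem $\xi_0=-1$, and the remaining variables minimize

$$\Big(\sum_i\xi_i\Big)^2-\frac12\sum_i\xi_i^2-\sum_i\xi_i\quad\text{over }\mathbb R^m_+.$$

The origin is not stationary. Each nonempty support of size $k$ carries exactly one stationary point. Its positive components equal $1/(2k-1)$, and so do the multipliers of its active bounds. The reduced Hessian has the eigenvalue $2k-1$, and its other eigenvalues equal $-1$. So the tangent problem is nondegenerate.

By Theorem 5.1, $\varphi_c$ has exactly $2^m-1$ stationary points near $\bar x$ for all large $c$. The same count holds with the weight of Corollary 5.1 for all small $w$.

The value at a support of size $k$ is $-k/(4k-2)$, which is least for $k=1$. By symmetry, (2.6) with unit weights has exactly $m$ global solutions.

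The next example shows that multipliers that are not attainable must be left out of Theorem 4.1.

**Example 6.3** Let $l=0$,

$$f(x)=-x_1-x_2-(x_1-x_2)^2,\qquad g(x)=(x_1,\ x_2,\ x_1+x_2).$$

MFCQ holds, and $\mathcal M=\{(t,t,1-t)\mid0\le t\le1\}$. The attainable multipliers are those with $0<t<1$. For them $\ker J_{N(\lambda)}=\{0\}$, so the stationary point of $\varphi_c$ is locally unique for all weights.

However, SSOSC fails for $t=0$. The solution is not strongly stable: replacing the last constraint by $x_1+x_2\le-\eta$, with small $\eta>0$, produces the two local solutions $(-\eta,0)$ and $(0,-\eta)$.

Finally, once (2.1) is dropped, no criterion in terms of derivatives at $\bar x$ can be exact.

**Example 6.4** Let

$$f(x)=x_1-x_2^2,\qquad h(x)=x_1,\qquad g(x)=(x_2-\theta(x_1),\ -x_2-\theta(x_1)).$$

Take either $\theta\equiv0$, or $\theta(t)=\exp(-1/t^2)$ with $\theta(0)=0$. The two problems have the same derivatives of all orders at $\bar x$. Both satisfy the error bound and have $C=\{0\}$.

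For $\theta\equiv0$ and any weights, the residual of the rescaled problem satisfies $\|\Delta y\|\ge\kappa\|\Delta x\|$ near $\bar x$, for some $\kappa>0$. For two points of $S_c$, we have $\langle\Delta\lambda,\Delta G\rangle\ge\|\Delta y\|^2/\varepsilon$. So (3.8) forces them to coincide for large $c$, and uniqueness holds for all weights.

For the second choice of $\theta$ and unit weights, $(-\varepsilon,0)$ is a low stationary point of $\varphi_c$ that is not a local minimizer. Hence uniqueness fails.

## 7 Conclusions

Local uniqueness of the quadratic penalty trajectory is governed by strong second-order sufficiency for the multiplier that the method selects. This condition is sufficient without any constraint qualification when only low stationary points are counted, and it also gives Lipschitz continuity. Under the assumptions of Theorem 4.1, its validity for all attainable multipliers is necessary and sufficient for uniqueness under all weightings of the constraints. Under ordinary SOSC for a nonzero least-norm multiplier, the tangent problem describes all trajectories for a generic weight.

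Two limitations should be kept in mind. First, the necessity result quantifies over variable weights. For one fixed formulation, uniqueness can hold without SSOSC, and Theorem 5.1 decides the matter only when the tangent problem is nondegenerate. Second, for $q\ne2$ we have not proved a converse when an equality constraint has a zero multiplier. It would also be of interest to find the corresponding criterion for semidefinite constraints, where the polyhedral arguments of Lemmas 3.1 and 3.2 are not available.

## References

1. Auslender, A., Cominetti, R., Haddou, M.: Asymptotic analysis for penalty and barrier methods in convex and linear programming. Math. Oper. Res. **22**, 43–62 (1997)
2. Bertsekas, D.P.: Constrained Optimization and Lagrange Multiplier Methods. Academic Press, New York (1982)
3. Bonnans, J.F., Shapiro, A.: Perturbation Analysis of Optimization Problems. Springer, New York (2000)
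4. Bonnans, J.F., Sulem, A.: Pseudopower expansion of solutions of generalized equations and constrained optimization. Math. Program. **70**, 123–148 (1995)
5. Courant, R.: Variational methods for the solution of problems of equilibrium and vibrations. Bull. Am. Math. Soc. **49**, 1–23 (1943)
6. Fernández, D., Solodov, M.V.: Local convergence of exact and inexact augmented Lagrangian methods under the second-order sufficient optimality condition. SIAM J. Optim. **22**, 384–407 (2012)
7. Fiacco, A.V., McCormick, G.P.: Nonlinear Programming: Sequential Unconstrained Minimization Techniques. Wiley, New York (1968)
8. Hoffman, A.J.: On approximate solutions of systems of linear inequalities. J. Res. Natl. Bur. Stand. **49**, 263–265 (1952)
9. Izmailov, A.F., Solodov, M.V.: Convergence rate estimates for penalty methods revisited. Comput. Optim. Appl. **85**, 973–992 (2023)
10. Kanzow, C., Krüger, J.: Convergence of the safeguarded augmented Lagrangian method under the Polyak–Łojasiewicz constraint qualification for constrained composite optimization. arXiv:2606.25567 (2026)
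11. Kojima, M.: Strongly stable stationary solutions in nonlinear programs. In: Robinson, S.M. (ed.) Analysis and Computation of Fixed Points, pp. 93–138. Academic Press, New York (1980)
12. Ralph, D., Dempe, S.: Directional derivatives of the solution of a parametric nonlinear program. Math. Program. **70**, 159–172 (1995)
13. Robinson, S.M.: Stability theory for systems of inequalities, Part II: differentiable nonlinear systems. SIAM J. Numer. Anal. **13**, 497–513 (1976)
14. Robinson, S.M.: Strongly regular generalized equations. Math. Oper. Res. **5**, 43–62 (1980)
15. Rockafellar, R.T.: Augmented Lagrangians and hidden convexity in sufficient conditions for local optimality. Math. Program. **198**, 159–194 (2023)
16. Yen, N.D.: Lipschitz continuity of solutions of variational inequalities with a parametric polyhedral constraint. Math. Oper. Res. **20**, 695–708 (1995)
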